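# Multi-Convex Optimization with Many Blocks: Nash Points in $\tilde\Theta(\epsilon^{-8/5})$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-convex objectives are convex in each block of variables but not jointly. They arise in factorization models and in concave potential games, where the natural goal is an $\epsilon$-Nash point: a point that no single block can improve by more than $\epsilon$. For smooth objectives, existing methods need either $\mathcal O(\epsilon^{-2})$ first-order queries or a number of queries that grows with the number of blocks. This paper determines the optimal complexity when the number of blocks and their dimensions are unrestricted. We design a randomized algorithm that finds an $\epsilon$-Nash point with $\tilde{\mathcal O}(\epsilon^{-8/5})$ queries, under arbitrary compact convex constraints on each block and without higher-order smoothness. We also prove that every randomized algorithm needs $\tilde\Omega(\epsilon^{-8/5})$ queries. The two bounds match, up to logarithmic factors, in the accuracy, the smoothness constant, the block diameter and the initial suboptimality.

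## 1 Introduction

Many learning problems minimize a non-convex objective that becomes convex once all but one block of variables is fixed. Examples include matrix and tensor factorization and dictionary learning (Xu and Yin 2013). The same structure appears in multi-agent learning. In a potential game (Monderer and Shapley 1996) where each utility is concave in the player's own strategy, the negative potential is convex in each player's block.

Global minimization is intractable for such objectives, so one asks for a point at which every block is nearly optimal given the others. Formally, for $F$ defined on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$, the goal is to find $x\in\mathcal X$ with

$$
\mathrm{gap}_i(x):=F(x)-\min_{z\in\mathcal X_i}F(z,x_{-i})\le\epsilon\quad\text{for all } i. \tag{1}
$$

We call such an $x$ an $\epsilon$-Nash point. In a potential game, it is exactly an $\epsilon$-Nash equilibrium.

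Suppose that $F$ is $L$-smooth, each block has diameter at most $D$, and the initial suboptimality is at most $\Delta$. Write $\kappa=LD^2/\epsilon$. There are two standard routes to (1). The first finds an approximate stationary point by projected gradient descent, at a cost of $\mathcal O(\kappa\Delta/\epsilon)$ queries. The second cycles through the blocks and computes each best response by an accelerated convex method, at a cost of $\mathcal O(m\sqrt\kappa\,\Delta/\epsilon)$ queries. The second route lowers the exponent of $1/\epsilon$ from $2$ to $3/2$, but it loses its advantage when $m$ is large.

This paper studies the large-scale regime, in which there may be one block per data point or per agent. We ask how much acceleration is possible with no dependence on $m$. The answer lies strictly between the two known exponents.

| Method | Number of queries | Exponent of $1/\epsilon$ |
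|---|---|---|
| Projected gradient descent | $\mathcal O(\kappa\,\Delta/\epsilon)$ | $2$ |
| Accelerated best responses | $\mathcal O(m\,\kappa^{1/2}\Delta/\epsilon)$ | $3/2$, with a factor $m$ |
| Theorem 1 | $\tilde{\mathcal O}(\kappa^{3/5}\Delta/\epsilon)$ | $8/5$ |
| Theorem 2 (lower bound) | $\tilde\Omega(\kappa^{3/5}\Delta/\epsilon)$ | $8/5$ |

### 1.1 Challenges and Contributions

- The first challenge is that a large block gradient does not imply a large gap. Computing the gap of one block to accuracy $\epsilon$ may take order $\sqrt\kappa$ queries. We design a test that stops early, so that its cost is controlled by the decrease it produces. Testing random blocks among $k$ suspects then costs a factor $\sqrt k$ instead of $k$.

- The second challenge is to reduce the number of suspects from $m$ to $k$. Acceleration across blocks has no joint convexity to rely on, and it only makes an average of gradients small. We show that if the trajectory stays in a ball of radius about $\sqrt{\epsilon/L}$, this average certifies all but $k$ blocks at the mean of the trajectory. The mean may have a much larger value than the trajectory itself. We therefore use it only as a candidate output, and run the tests from a random point of the trajectory.

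- The third challenge is the lower bound. One query returns the gradient of every block, so independent hard convex problems can be solved in parallel. Couplings that prevent this tend either to destroy convexity in a block or to create Nash points that are easy to find. We construct a function that forces candidate blocks to be examined one at a time, and in which destroying one profitable deviation activates another.

### 1.2 Related Work

**Multi-Convex Optimization.** Xu and Yin (2013) proved convergence of block coordinate methods to Nash points. Projected gradient and Frank-Wolfe methods reach approximate stationarity in $\mathcal O(\epsilon^{-2})$ iterations (Ghadimi, Lan, and Zhang 2016; Lacoste-Julien 2016), and Jiang and Zhang (2014) treated the multi-block case. Recent work studies blockwise Polyak-Łojasiewicz conditions (Chao and Etesami 2026) and blockwise differences of convex functions (Fatemi et al. 2026). We know of no earlier bound for (1) that is independent of $m$ and has exponent below $2$ under our assumptions.

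**Potential Games.** Rates of $\mathcal O(\epsilon^{-2})$ are known for several learning dynamics in finite and Markov potential games (Alatur, Barakat, and He 2024; Anagnostides et al. 2025). Song, Mei, and Bai (2022) analyzed approximate best responses under noisy feedback, with a cost that grows with the number of players. Babichenko and Rubinstein (2020) proved communication lower bounds for finite potential games. These results do not determine the first-order complexity of (1).

**Acceleration without Joint Convexity.** Our screening step uses acceleration by line search (Nesterov et al. 2021), implemented by bisection as in Hinder, Sidford, and Sohoni (2020). Running such a method on the Moreau envelope in order to handle constraints is due to Martínez-Rubio (2025). Averages of nearby gradients are the basis of Goldstein stationarity (Goldstein 1977; Cutkosky, Mehta, and Orabona 2023). Li and Lin (2022) also output the mean of a short trajectory, and use a Lipschitz Hessian to transfer gradient information to it. We transfer only function values, for which a Lipschitz gradient suffices.

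**Lower Bounds.** For general smooth functions, stationarity requires $\Omega(\epsilon^{-2})$ queries (Carmon et al. 2020). The exponent $8/5$ appears in Carmon et al. (2021) for a different problem, namely stationarity for deterministic first-order methods under higher-order smoothness. Our building block is the maximum of affine functions of Nemirovski and Yudin (1983), smoothed in the manner of Guzmán and Nemirovski (2015). Hiding it by a random embedding follows Woodworth and Srebro (2016) and Carmon et al. (2020).

## 2 Preliminaries and Problem Model

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $[n]=\{1,\dots,n\}$. The point $(z,x_{-i})$ is $x$ with block $i$ replaced by $z$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbol $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ also hide logarithms of $\kappa$ and $\Delta/\epsilon$.

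### 2.2 Assumptions

- Each $\mathcal X_i\subset\mathbb R^{d_i}$ is compact and convex, with diameter at most $D$.
- $F$ is $L$-smooth on $\mathcal X$, and $F(\cdot,x_{-i})$ is convex for every $i$ and $x$.
- A point $x^0\in\mathcal X$ with $F(x^0)-\min F\le\Delta$ is given.

### 2.3 Oracle Model and Two Known Facts

The algorithm knows $\mathcal X,L,D,\Delta$ and $\epsilon$. A query at $x\in\mathcal X$ returns $F(x)$ and the full gradient $\nabla F(x)$. Complexity is the number of queries.

**Fact 1** (Accelerated gradient method; Lan 2020, Section 3.3). *Let $f$ be convex and $L$-smooth on a compact convex set of diameter at most $\tau$. With $T$ gradient queries inside the set, one can find a point of the set whose value is within $2L\tau^2/T^2$ of the minimum.*

**Fact 2** (Moreau envelope; see Martínez-Rubio 2025, Section 2 and Lemma 1). *For every $y$, the problem $M(y)=\min_{u\in\mathcal X}\{F(u)+L\|u-y\|^2\}$ is strongly convex. Let $\mathrm{prox}(y)$ be its solution. Then $M$ is $2L$-smooth on the whole space and $\nabla M(y)=2L(y-\mathrm{prox}(y))$.*

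## 3 Analysis of the Blockwise Gaps

In Sections 3 and 4 we assume $\kappa\ge1$ and $\Delta\ge\epsilon$, and rescale so that $\epsilon=D=1$. We set

$$
k=\lceil\kappa^{1/5}\rceil,\qquad g=\frac1{128k^2},
$$

and enlarge the smoothness constant to $L=k^5$.

### 3.1 Testing One Block

The first procedure recovers the gap of one block up to an additive constant. It runs for a long time only if it decreases $F$ by a corresponding amount.

**Lemma 1.** *There is a procedure $\mathrm{Test}(u,i)$ that returns $u^+\in\mathcal X$ such that $h=F(u)-F(u^+)$ satisfies*

$$
h\ge\max\{0,\ \mathrm{gap}_i(u)-5/8\}.
$$

*It uses $\mathcal O(1+\sqrt{Lh})$ queries.*

### 3.2 Screening All Blocks

The second procedure takes $k$ accelerated steps on all blocks at once. It either decreases $F$ or leaves at most $k$ suspects.

**Lemma 2.** *Suppose $F(x)-\min F\le2\Delta$. There is a deterministic procedure $\mathrm{Screen}(x)$ that uses $\mathcal O(k\log^2(2k\Delta))$ queries and returns one of the following.*

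*(a) A point $x^+\in\mathcal X$ with $F(x^+)\le F(x)-g$.*

*(b) Points $u^1,\dots,u^k\in\mathcal X$ with $F(u^t)\le F(x)+g$, and a nonempty set $\mathcal A$ of at most $k$ blocks. Their mean $\bar u=\frac1k\sum_tu^t$ satisfies $\mathrm{gap}_i(\bar u)\le1$ for $i\notin\mathcal A$, and*

$$
\mathrm{gap}_i(\bar u)\le\frac1{16}+\frac1k\sum_{t=1}^k\mathrm{gap}_i(u^t)\quad\text{for all } i. \tag{2}
$$

## 4 Screen-and-Test Algorithm

> **Algorithm 1: Screen-and-Test**
>
> **Input:** initial point $x^0$, number of candidates $n_c=\lceil32k\Delta\rceil$.
>
> 1. Set $x=x^0$.
> 2. While fewer than $n_c$ candidates have been recorded, run $\mathrm{Screen}(x)$.
>    - In case (a), set $x=x^+$.
>    - In case (b), record $\bar u$ as a candidate. Draw $t\in[k]$ and $i\in\mathcal A$ uniformly and independently, and set $x=\mathrm{Test}(u^t,i)$.
>
> **Output:** a uniformly random candidate.

We state the guarantee in the original scale.

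**Theorem 1.** *Let $\kappa=LD^2/\epsilon\ge1$ and $\Delta\ge\epsilon$. For any number of blocks and any dimensions, Algorithm 1 outputs an $\epsilon$-Nash point with probability at least $3/4$. The number of queries is always at most*

$$
\mathcal O\!\left(\frac\Delta\epsilon\,\kappa^{3/5}\log^2\frac{2\kappa\Delta}{\epsilon}\right).
$$

### 4.1 Proof Sketch of Theorem 1

If a candidate is not a Nash point, then (2) and Lemma 1 show that the following test decreases $F$ by $\Omega(1/k)$ in expectation. Hence only $\mathcal O(k\Delta)$ candidates are bad in expectation.

There are $\mathcal O(k^2\Delta)$ screenings, which cost $\tilde{\mathcal O}(k^3\Delta)$ queries in total. The decreases produced by the tests sum to $\mathcal O(\Delta)$. By the Cauchy-Schwarz inequality, the tests cost $\mathcal O(\sqrt{kL}\,\Delta)=\mathcal O(k^3\Delta)$ queries. The full proof is in Appendix C.

## 5 Lower Bound

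**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds whenever $\kappa\ge C$ and $\Delta\ge C\epsilon\log^2\kappa$. There is a domain $\mathcal X$, a starting point, and a distribution over functions satisfying the assumptions of Section 2.2, on which every randomized algorithm making at most*

$$
c\,\frac\Delta\epsilon\cdot\frac{\kappa^{3/5}}{\log^3\kappa}
$$

*queries outputs an $\epsilon$-Nash point with probability at most $1/4$. The number of blocks and their dimensions are polynomial in $\kappa$ and $\Delta/\epsilon$.*

We construct a function $U$ that is concave in each block and is to be maximized. In this section and Appendices D–H, $k=2^p$ is a power of two larger than an absolute constant, and

$$
\theta=2^{-8},\qquad T_1=2k^2,\qquad T_2=T_1+\theta k^2,\qquad R=2\sqrt p .
$$

### 5.1 One Block

A block is a vector $y\ge0$ with $\|y\|\le R$. Each coordinate $\alpha$ has a slope $s_\alpha$ and a depth $t_\alpha$.

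| Coordinate | Slope | Depth |
|---|---|---|
| chain coordinate $c_t$, $1\le t\le T_2$ | $\sqrt t$ | $t$ |
| handle $h_\ell$, $0\le\ell\le p$ | $1$ | $2^\ell k$ |
| final coordinate $f$ | $1$ | $T_2+1$ |

There are at most $3k^2$ coordinates. A coordinate is *deep* if its depth exceeds $T_1$. With $q$ ranging over the probability simplex, define

$$
b(y)=\min_q\sum_\alpha\left[q_\alpha\Big(s_\alpha y_\alpha+\frac{t_\alpha^2}{k^5}\Big)+\frac{s_\alpha^2q_\alpha^2}{2k^5}\right]-\frac3{2k^5}. \tag{3}
$$

Let $b^0(y)$ be the value of $b$ after the deep coordinates are set to zero, and let $e=b-b^0$. The point $y^\star$ with $y^\star_\alpha=1/s_\alpha$ is feasible, since $\|y^\star\|^2\le\ln T_2+p+3\le4p$.

**Lemma 3.** *The following hold for $y\ge0$.*

1. *The function $b$ is concave, nondecreasing in each coordinate, and $k^5$-smooth, with $\|\nabla b\|\le2k$.*
2. *If $c_j<k^{-5}$, deleting all terms of depth greater than $j$ from (3) does not change its value. In particular, $b(y)=c_1$ when $c_1<k^{-5}$, and $b\ge0$ everywhere.*
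3. *If $s_\alpha=1$, then $b(y)\le y_\alpha+t_\alpha^2/k^5$. Moreover, $b(y^\star)\ge1-k^{-5}$.*
4. *We have $0\le e(y)\le f+5\theta/k$, and $e(y)=0$ if $h_p<5/(2k)$.*

### 5.2 Coupling the Blocks

**Groups and epochs.** There are $m=Ek^3$ blocks, indexed by $r$. Consecutive runs of $k$ blocks form $N=Ek^2$ *groups*, and consecutive runs of $k^2$ groups form $E$ *epochs*. Let $n(r)$ be the group of block $r$. We write $r\prec r'$ if $r<r'$ and both lie in the same epoch.

One block in each group is *real*, and the others are *decoys*. For a decoy, the final coordinate $f_r$ is replaced by the constant $0$ in every formula. We write $b_r,b_r^0,e_r$ for the functions of block $r$, and set $z_r=k\,h_{r,p}$.

**Nodes.** There are two kinds of nodes.

- For each $0\le\ell\le p$, partition the groups into consecutive intervals of length $2^\ell$. Each interval is a node $v$. It owns the handles $h_{r,\ell}$ of its blocks and has threshold $g_v=2^\ell/k^2$.
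- Each epoch is a node $v$. It owns the final coordinates of its real blocks and has threshold $g_v=\theta/k$.

Let $\mathrm{end}(v)$ be the last group of $v$. With sums running over the coordinates owned by $v$, define its load and its penalty by

$$
H_v=\frac1{g_v}\sum_{\alpha}y_\alpha,\qquad P_v=\frac\beta{g_v}\sum_{\alpha<\alpha'}y_\alpha y_{\alpha'},\qquad \beta=\frac1{8(p+2)}.
$$

The node is *heavy* if $H_v>1$.

**Scalar functions.** Let $\rho,\omega,\varphi$ be the $C^1$ functions that vanish for $u\le1/2$ and satisfy

$$
\rho''=4\cdot\mathbf 1_{[1,2]},\qquad \omega''=4\cdot\mathbf 1_{[1,3/2]}-4\cdot\mathbf 1_{[3/2,2]},\qquad \varphi''=\mathbf 1_{[1/2,2]}.
$$

Then $\rho=\omega=0$ for $u\le1$, and $\omega=1$ for $u\ge2$. Also $(\omega')^2\le8\omega$, and $4u-6\le\rho(u)\le4u$ for $u\ge0$. The function $\psi(u)=u-\rho(u)/4$ is concave and nondecreasing, equals $u$ on $[0,1]$, and is at most $3/2$.

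**The objective.** Set $A_1=1$, and define

$$
A_n=\psi\Big(\sum_{\mathrm{end}(v)=n-1}H_v\Big)\ \ (n\ge2),\qquad G_r=\prod_{r'\succ r}\big(1-\omega(z_{r'})\big),
$$

$$
B_r=b_r^0+G_re_r,\qquad J_r=\frac\theta k\Big(10+\sum_{r'\prec r}\rho(kf_{r'}/\theta)\Big).
$$

The factor $A_n$ activates group $n$ when a node ending just before it is heavy. The gate $G_r$ hides the deep part of block $r$ while a later block of its epoch is being explored. The coefficient $J_r$ will restore the concavity lost through the gates.

One more term makes each group exactly invisible until it is reached. For $2\le n\le N+1$, let $w_n$ collect the coordinates owned by nodes ending at $n-1$, together with the coordinates $c_{r,1}$ of group $n$. Group $N+1$ is empty. The vectors $w_n$ have disjoint coordinates, at most $4k^2$ each. With $\tau=k^{-10}$, let

$$
V_n=\Big(\sum_{\mathrm{end}(v)=n-1}H_v\Big)\Big(\sum_{n(r)=n}c_{r,1}\Big)-\sum_{\mathrm{end}(v)=n-1}P_v,
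$$

$$
\Pi_n=-\big(1-\omega(\|w_n\|/\tau)\big)V_n-k^4\tau^2\varphi(\|w_n\|/\tau),
$$

and let $\Pi_1=0$. Finally,

$$
W_n=A_n\sum_{n(r)=n}B_r-\sum_{\mathrm{end}(v)=n-1}P_v+\Pi_n,\qquad U=\sum_{n=1}^{N+1}W_n-\sum_rJ_r\,\rho(z_r). \tag{4}
$$

### 5.3 Properties of the Hard Function

**Lemma 4.** *On its domain, $U$ is concave in each block and $\mathcal O(Rk^5)$-smooth. Moreover, $U(0)=0$ and $U\le\mathcal O(p^2E)$.*

**Lemma 5.** *If no node ending at group $N$ is heavy, then some block can increase $U$ by more than $1/2$.*

We now hide the instance. Choose the real block of each group uniformly. Let $d=48m^2R^2k^{26}$ and $\mathcal X_r=\{x_r\in\mathbb R^d:x_r\ge0,\ \|x_r\|\le R\}$. Place the coordinates of block $r$ at uniformly random distinct positions of $x_r$. All these choices are independent.

**Lemma 6.** *Suppose an algorithm makes $Q\le\theta Ek^3/48$ queries to this random function. With probability at least $3/4$, no node ending at group $N$ is heavy at its output.*

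### 5.4 Proof Sketch of Theorem 2

By Lemma 5, the algorithm must pass all $E$ epochs. It can pass an epoch by following the chains through its $k^2$ groups, at a cost of $\Omega(k)$ queries per group. It can instead look for a real block. This requires examining $\Omega(k)$ blocks at $\Omega(k^2)$ queries each, and the gates prevent parallel examination.

Both routes cost $\Omega(k^3)$ queries. By Lemma 4, an epoch contributes only $\tilde{\mathcal O}(1)$ to the initial suboptimality, and the instance has $\kappa=\tilde{\mathcal O}(k^5)$. The full proof is in Appendices D–H.

## 6 Conclusion

We showed that the randomized first-order complexity of finding an $\epsilon$-Nash point of a smooth multi-convex function is $\tilde\Theta\big(\Delta(LD^2)^{3/5}\epsilon^{-8/5}\big)$ when the number of blocks and their dimensions are unrestricted. Thus the rate of gradient descent can be improved at any scale, while the exponent $3/2$ cannot be attained uniformly in the number of blocks. Our algorithm is centralized and randomized, and it uses function values. The optimal rates for deterministic methods and for uncoupled dynamics remain open, as does the exact dependence on $m$ in the intermediate range.

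## References

- Alatur, Barakat, and He. 2024. Independent policy mirror descent for Markov potential games: scaling to large number of players. arXiv:2408.08075.
- Anagnostides, Tewolde, Zhang, Panageas, Conitzer, and Sandholm. 2025. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067.
- Babichenko and Rubinstein. 2020. Communication complexity of Nash equilibrium in potential games. *FOCS*.
- Carmon, Duchi, Hinder, and Sidford. 2020, 2021. Lower bounds for finding stationary points I, II. *Mathematical Programming*.
- Chao and Etesami. 2026. Global convergence to Nash equilibrium in nonconvex general-sum games under the $n$-sided PL condition. arXiv:2602.11835.
- Cutkosky, Mehta, and Orabona. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Fatemi, Maskan, Yurtsever, and Sra. 2026. The multi-block DC function class: theory, algorithms, and applications. arXiv:2604.17560.
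- Ghadimi, Lan, and Zhang. 2016. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*.
- Goldstein. 1977. Optimization of Lipschitz continuous functions. *Mathematical Programming*.
- Guzmán and Nemirovski. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*.
- Hinder, Sidford, and Sohoni. 2020. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*.
- Jiang and Zhang. 2014. Iteration bounds for finding the $\epsilon$-stationary points for structured nonconvex optimization. arXiv:1410.4066.
- Lacoste-Julien. 2016. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.
- Lan. 2020. *First-order and Stochastic Optimization Methods for Machine Learning*. Springer.
- Li and Lin. 2022. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *ICML*.
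- Martínez-Rubio. 2025. Smooth quasar-convex optimization with constraints. arXiv:2510.01943.
- Monderer and Shapley. 1996. Potential games. *Games and Economic Behavior*.
- Nemirovski and Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Gasnikov, Guminov, and Dvurechensky. 2021. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optimization Methods and Software*.
- Song, Mei, and Bai. 2022. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*.
- Woodworth and Srebro. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Xu and Yin. 2013. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM Journal on Imaging Sciences*.

## Appendix A: Proof of Lemma 1

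Let $f=F(\cdot,u_{-i})$ and $\Gamma=\mathrm{gap}_i(u)$. For $T=1,2,4,\dots$, set $\tau_T=\min\{1,T^2/(16L)\}$. Apply Fact 1 with $T$ queries on the set $u_i+\tau_T(\mathcal X_i-u_i)$, and evaluate $f$ at the resulting point $z_T$.

By convexity, the minimum of $f$ on this set is at most $f(u_i)-\tau_T\Gamma$. Hence

$$
f(u_i)-f(z_T)\ge\tau_T\Gamma-\frac{2L\tau_T^2}{T^2}\ge\tau_T\Big(\Gamma-\frac18\Big).
$$

Stop as soon as $\tau_T=1$ or $f(u_i)-f(z_T)<\tau_T/2$. Return $u$ with block $i$ replaced by the best of $u_i$ and the points $z_T$.

We always have $h\ge0$. If $\Gamma\ge5/8$, the second stopping condition never holds, so $h\ge\Gamma-1/8$. This proves the bound on $h$.

The total cost is $\mathcal O(T)$, where $T$ is the last stage. If $T>1$, stage $T/2$ did not stop, so $h\ge\tau_{T/2}/2=T^2/(128L)$. This proves the bound on the cost. ∎

## Appendix B: Proof of Lemma 2

Define

$$
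\Phi(y)=M(y)+k^3\|y-x\|^2,\qquad \delta=\frac{10^{-5}}{L^2\Delta}.
$$

The function $\Phi$ is $4L$-smooth, and $\Phi(y)\ge\min F+\|y-x\|^2$. Since $F(x)+g\le\min F+3\Delta$, we have

$$
\Phi(y)\le F(x)+g\ \Longrightarrow\ \|y-x\|\le\sqrt{3\Delta}\ \text{ and }\ \|\nabla\Phi(y)\|^2\le8L(\Phi(y)-\inf\Phi)\le24L\Delta. \tag{5}
$$

**Step 1: evaluating the envelope.** The point $\mathrm{prox}(y)$ is the fixed point of

$$
u\mapsto u^+=\mathrm{Proj}_{\mathcal X}\big(y-\nabla F(u)/(2L)\big),
$$

which is a $\frac12$-contraction. For any $u\in\mathcal X$, put $y'=y+(\nabla F(u^+)-\nabla F(u))/(2L)$. Then $u^+$ is the fixed point of the corresponding map for $y'$. Thus $u^+=\mathrm{prox}(y')$ exactly, and $\|y'-y\|\le\|u^+-u\|/2$.

Comparing $\mathrm{prox}(y)$ with $x$ in the definition of $M$ gives $\|x-\mathrm{prox}(y)\|\le2\|x-y\|+\sqrt{2\Delta/L}$. Suppose $\|y-x\|=\mathcal O(\sqrt\Delta)$. Then $\mathcal O(\log(2k\Delta))$ iterations started at $x$ produce a point $y'$ with $\|y'-y\|\le\delta$ at which $\mathrm{prox}$, $\Phi$ and $\nabla\Phi$ are known exactly. We write $y'=\mathrm{Eval}(y)$. By (5), every call below satisfies the distance condition.

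**Step 2: the trajectory.** Let $y^1=\mathrm{Eval}(x)$, so that $\Phi(y^1)\le F(x)+2L\delta^2$. For $t=1,\dots,k$, let

$$
\zeta^t=\nabla\Phi(y^t),\qquad S^t=\sum_{j\le t}\zeta^j,\qquad w=\mathrm{Eval}\big(y^t-\zeta^t/(4L)\big).
$$

In the smoothness bound for $\Phi(w)$, the terms linear in the evaluation error cancel. This leaves

$$
\Phi(w)\le\Phi(y^t)-\frac{\|\zeta^t\|^2}{8L}+2L\delta^2 .
$$

We will find an evaluated point $y^{t+1}$ with

$$
\Phi(y^{t+1})\le\Phi(w),\qquad\langle\nabla\Phi(y^{t+1}),S^t\rangle\le\|S^t\|/8. \tag{6}
$$

Since $2(k+1)L\delta^2\le g$, induction then gives $\Phi(w)\le F(x)+g$ at each step, and

$$
\Phi(y^{t})\le F(x)+g-\frac1{8L}\sum_{j<t}\|\zeta^j\|^2\qquad(t\le k+1). \tag{7}
$$

If $S^t=0$, take $y^{t+1}=w$. Otherwise let $v=-S^t/\|S^t\|$, $y(0)=w$, and $y(s)=\mathrm{Eval}(w+sv)$ for $s>0$. The point $y(3\sqrt{3\Delta})$ is farther than $\sqrt{3\Delta}$ from $x$, so by (5) its value exceeds $\Phi(w)$.

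Bisect the interval $[0,3\sqrt{3\Delta}]$, keeping endpoints $a<a'$ with $\Phi(y(a))\le\Phi(w)<\Phi(y(a'))$. Stop when $\eta=a'-a$ first falls in $(\frac1{256L},\frac1{128L}]$. This takes $\mathcal O(\log(2k\Delta))$ evaluations.

Set $y^{t+1}=y(a)$ and $\zeta=\nabla\Phi(y(a))$. Smoothness gives

$$
0<\Phi(y(a'))-\Phi(y(a))\le\eta\langle\zeta,v\rangle+2\delta\|\zeta\|+2L(\eta+2\delta)^2.
$$

Using $2\delta\le\eta$ and (5), we get $\langle\zeta,v\rangle\ge-2\delta\|\zeta\|/\eta-8L\eta\ge-1/8$. This proves (6). The whole trajectory costs $\mathcal O(k\log^2(2k\Delta))$ queries.

**Step 3: a small average gradient.** Let $u^t=\mathrm{prox}(y^t)$ and $\xi^t=\nabla M(y^t)$. If $F(u^t)\le F(x)-g$ for some $t\le k+1$, return that point as case (a).

Otherwise, combine (7) with the identity

$$
\Phi(y^t)=F(u^t)+L\|u^t-y^t\|^2+k^3\|y^t-x\|^2 .
$$

This gives $F(u^t)\le F(x)+g$, and shows that each quadratic term is at most $2g$. Therefore

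$$
\|y^t-x\|\le\frac1{8\sqrt L},\qquad\|u^t-x\|\le\frac1{4\sqrt L},\qquad\|\xi^t\|\le\frac{\sqrt L}{4k}. \tag{8}
$$

Taking $t=k+1$ in (7) also gives $\sum_{t\le k}\|\zeta^t\|^2\le16Lg=k^3/8$.

By (6), $\|S^{t+1}\|^2\le(\|S^t\|+1/8)^2+\|\zeta^{t+1}\|^2$. Induction with the triangle inequality in $\mathbb R^2$ gives

$$
\|S^k\|\le\frac k8+\Big(\sum_{t\le k}\|\zeta^t\|^2\Big)^{1/2}.
$$

Since $\xi^t=\zeta^t-2k^3(y^t-x)$, the mean $\bar\xi=\frac1k\sum_{t\le k}\xi^t$ satisfies

$$
\|\bar\xi\|\le\frac18+\sqrt{\frac k8}+\frac{\sqrt k}4\le\frac34\sqrt k .
$$

Let $\mathcal A=\{i:\|\bar\xi_i\|>3/4\}$, and add block $1$ if this set is empty. Then $1\le|\mathcal A|\le k$.

**Step 4: transfer to the mean.** Fix $i$ and $z\in\mathcal X_i$. Expand $F(u^t)$ around $\bar u$, and $F(z,u^t_{-i})$ around $(z,\bar u_{-i})$. The linear terms average to zero over $t\le k$. Each averaged remainder has absolute value at most

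$$
\frac L{2k}\sum_t\|u^t-\bar u\|^2\le\frac L{2k}\sum_t\|u^t-x\|^2\le\frac1{32}.
$$

Therefore

$$
F(\bar u)-F(z,\bar u_{-i})\le\frac1{16}+\frac1k\sum_t\big[F(u^t)-F(z,u^t_{-i})\big], \tag{9}
$$

which implies (2).

Convexity in block $i$, the optimality condition for $u^t=\mathrm{prox}(y^t)$, and (8) give, in this order,

$$
F(u^t)-F(z,u^t_{-i})\le\langle\nabla_iF(u^t),u_i^t-z\rangle\le\langle\xi^t_i,u_i^t-z\rangle\le\langle\xi_i^t,x_i-z\rangle+\frac1{16}.
$$

Substituting in (9) and using $\|x_i-z\|\le1$, we get $\mathrm{gap}_i(\bar u)\le\|\bar\xi_i\|+1/8$. This is at most $1$ for $i\notin\mathcal A$. ∎

## Appendix C: Proof of Theorem 1

Let $h_j$ be the decrease produced by the $j$-th test. A round of type (a) lowers $F(x)$ by at least $g$. The $j$-th round of type (b) changes it by at most $g-h_j$.

Since $n_cg\le\Delta$, we always have $F(x)-\min F\le2\Delta$, so Lemma 2 applies. If $n_a$ is the number of rounds of type (a), telescoping gives

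$$
n_ag+\sum_{j\le n_c}h_j\le2\Delta. \tag{10}
$$

Suppose the $j$-th candidate $\bar u$ is not a $1$-Nash point. Then some $i\in\mathcal A$ has $\mathrm{gap}_i(\bar u)>1$, and (2) gives $\frac1k\sum_t\mathrm{gap}_i(u^t)>15/16$. This block is drawn with probability at least $1/k$. By Lemma 1, the conditional expectation of $h_j$ is at least

$$
\frac1k\Big(\frac{15}{16}-\frac58\Big)\ge\frac1{4k}.
$$

By (10), the expected number of such candidates is at most $8k\Delta\le n_c/4$. Hence the output is a $1$-Nash point with probability at least $3/4$.

By (10) again, there are $n_a+n_c=\mathcal O(k^2\Delta)$ screenings. They cost $\mathcal O(k^3\Delta\log^2(2k\Delta))$ queries. The tests cost

$$
\mathcal O\Big(n_c+\sum_j\sqrt{Lh_j}\Big)\le\mathcal O\big(n_c+\sqrt{2Ln_c\Delta}\big)=\mathcal O(k^3\Delta).
$$

Since $k^3\le8\kappa^{3/5}$, undoing the rescaling completes the proof. ∎

## Appendix D: Proof of Lemma 3

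**Part 1.** The function $b$ is a minimum of nondecreasing affine functions of $y$. In the variables $a_\alpha=s_\alpha q_\alpha$, problem (3) is the Euclidean projection of $-k^5(y+y^0)$ onto a fixed compact convex set, for a fixed vector $y^0$. The minimizer $a$ is unique and equals $\nabla b(y)$. It is therefore $k^5$-Lipschitz in $y$, and $\|a\|\le\max_\alpha s_\alpha\le2k$.

**Part 2.** Suppose the minimizer has $q_\gamma>0$. The optimality conditions on the simplex, together with $y\ge0$ and $s_\alpha^2\le t_\alpha$, give

$$
t_\gamma^2\le k^5s_\alpha y_\alpha+t_\alpha^2+t_\alpha\quad\text{for every }\alpha. \tag{11}
$$

Take $\alpha$ to be the coordinate $c_j$, with $c_j<k^{-5}$. Then $t_\gamma^2<(j+1)^2$, so all terms of depth greater than $j$ have zero weight. For $j=1$ only one term remains, and its value is $c_1$. Thus $b(0)=0$, and monotonicity gives $b\ge0$.

**Part 3.** For the upper bound, put all the weight on $\alpha$. For the lower bound, note that $s_\alpha y^\star_\alpha+t_\alpha^2/k^5\ge1+k^{-5}$ for every $\alpha$.

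**Part 4.** Monotonicity gives $e\ge0$. Take the minimizer for $b^0(y)$ and move all its weight on deep coordinates to the final coordinate. This shows that

$$
e(y)\le f+\frac{(T_2+1)^2-(T_1+1)^2+1/2}{k^5}\le f+\frac{5\theta}k .
$$

If $h_p<5/(2k)$, then (11) for the coordinate $h_p$ gives $t_\gamma^2<3.5k^4+k^2<T_1^2$. This holds whatever the values of the deep coordinates, so $b(y)=b^0(y)$. ∎

## Appendix E: Proof of Lemma 4

All functions below have locally Lipschitz gradients, so it suffices to bound their Hessians almost everywhere. Let $|v|$ be the number of coordinates owned by $v$. Then $|v|/g_v=\mathcal O(k^3)$, and for large $k$,

$$
\Big\|\nabla\sum_{\mathrm{end}(v)=n-1}H_v\Big\|^2=\sum_{\mathrm{end}(v)=n-1}\frac{|v|}{g_v^2}\le\sum_{\ell\ge0}\frac{k^5}{2^\ell}+\frac{k^4}{\theta^2}\le3k^5. \tag{12}
$$

**The terms $\Pi_n$.** By (12), $V_n$ is a quadratic form in $w_n$ whose Hessian has norm $\mathcal O(k^3)$. Each of its monomials involves two different blocks. We consider three regions.

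- For $\|w_n\|<\tau$, the first term of $\Pi_n$ is affine in each block and the second is concave.
- For $\tau<\|w_n\|<2\tau$, the first term has Hessian of norm $\mathcal O(k^3)$. The second has Hessian at most $-\frac12k^4I$, because $\varphi''(u)=1$ and $\varphi'(u)/u\ge1/2$ there.
- For $\|w_n\|>2\tau$, only the concave second term remains.

Thus $\Pi_n$ is concave in each block and $\mathcal O(k^4)$-smooth. Since $\|w_n\|\le2kR$ and $\varphi'\le3/2$, we also have $|\Pi_n|\le k^{-4}$.

Suppose $n\ge2$ and $\|w_n\|<\tau/2$. By (12), $A_n$ equals the sum of the loads in its definition. By Lemma 3(2), $B_r=c_{r,1}$ throughout group $n$. Also $\Pi_n=-V_n$. Hence

$$
W_n=0\quad\text{whenever }n\ge2\text{ and }\|w_n\|<\tau/2. \tag{13}
$$

In particular, $U(0)=0$.

**Concavity.** Fix all blocks except $r$. The penalties are affine in block $r$, and the terms $\Pi_n$ are concave. We check the remaining terms.

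- The term $A_{n(r)}B_r=A_{n(r)}[(1-G_r)b_r^0+G_rb_r]$ is concave, since $A_{n(r)}\ge0$ and $G_r\in[0,1]$ do not involve block $r$.
- For $r'>r$, the factor $B_{r'}\ge0$ does not involve block $r$, and $A_{n(r')}$ is concave. The term $-J_{r'}\rho(z_{r'})$ is also concave.
- For $r'<r$, the term $J_{r'}\rho(z_{r'})$ does not involve block $r$. The terms $A_{n(r')}B_{r'}$ sum to a constant plus $K_r(1-\omega(z_r))$, where

$$
K_r=\sum_{r'\prec r}A_{n(r')}\,e_{r'}\prod_{r''\succ r',\ r''\ne r}\big(1-\omega(z_{r''})\big).
$$

By Lemma 3(4), $e_{r'}>0$ forces $\omega(z_{r'})=1$. So only the last $r'\prec r$ with $e_{r'}>0$ can contribute to $K_r$. If there is no such block, then $K_r=0$. Otherwise, $\rho(u)\ge\frac38\max\{0,4u-6\}$ gives $K_r\le\frac32(f_{r'}+5\theta/k)\le J_r$. In both cases,

$$
0\le K_r\le J_r. \tag{14}
$$

Neither $K_r$ nor $J_r$ involves block $r$, and $\omega''+\rho''\ge0$. Hence $-K_r\omega(z_r)-J_r\rho(z_r)$ is concave. This accounts for every term of (4).

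**Smoothness.** If each coordinate occurs in at most two summands of a sum, the Hessian norm of the sum is at most twice that of the worst summand. We split $U$ into four parts.

*The terms $A_n\sum_{n(r)=n}b_r^0$.* Each coordinate occurs in at most two of them. By (12), $\|\nabla A_n\|\le2k^{5/2}$ and $\|\nabla^2A_n\|\le3k^5$. Lemma 3(3), applied to the final coordinate, gives $b_r^0\le9/k$. So the inner sum is at most $9$, its gradient has norm at most $2k^{3/2}$, and its Hessian has norm at most $k^5$. This part is $\mathcal O(k^5)$-smooth.

*The terms $A_{n(r)}G_re_r$.* Fix a point and an epoch. Let $r^*$ be the last block of the epoch with $z_{r^*}>2$, if there is one. Near the point, $G_r=0$ for $r\prec r^*$, and $e_r=0$ for every block with $z_r\le2$. Hence

$$
G_re_r\text{ vanishes near the point for every block }r\ne r^*\text{ of the epoch.} \tag{15}
$$

Each coordinate therefore occurs in at most two terms that are locally nonzero.

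To bound the derivatives of $G_r$, write $\omega_j=\omega(z_j)$. The sums

$$
\sum_j\omega_j\prod_{l\ne j}(1-\omega_l)\qquad\text{and}\qquad\sum_{i<j}\omega_i\omega_j\prod_{l\ne i,j}(1-\omega_l)
$$

are the probabilities of exactly one and exactly two successes in independent trials, so both are at most $1$. Together with $(\omega')^2\le8\omega$ and $|\omega''|\le4$, this gives $\|\nabla G_r\|^2\le8k^2$ and $\|\nabla^2G_r\|\le(4+\sqrt{128})k^2$.

Moreover, $e_r\le2R$, $\|\nabla e_r\|\le4k$ and $\|\nabla^2e_r\|\le2k^5$. By the product rule, this part is $\mathcal O(Rk^5)$-smooth.

*The terms $P_v$ and $\Pi_n$.* Within each of these two families, the coordinate sets are disjoint. The Hessian norms are $\mathcal O(k^3)$ and $\mathcal O(k^4)$, respectively.

*The terms $J_r\rho(z_r)$.* Different epochs involve disjoint coordinates. An epoch has $k^2$ real blocks, so the second derivative in $h_{r,p}$ is at most $4k^2J_r=\mathcal O(Rk^4)$. The second derivative in a final coordinate is at most $(4k/\theta)\sum_r\rho(z_r)=\mathcal O(Rk^5)$, where the sum is over the epoch. The mixed derivatives form a $k^2\times k^3$ matrix with entries at most $16k$, so its norm is $\mathcal O(k^{7/2})$.

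Adding the four parts proves the smoothness bound.

**Range.** Let $a_\ell=4^\ell/k^3$ for $0\le\ell\le p$, and let $a_{p+1}=(T_2+1)^2/k^5\le9/k$. Then $0\le a_{\ell+1}-a_\ell\le8\cdot2^\ell/k^2$.

By Lemma 3(3), $b_r-a_\ell\le h_{r,\ell}$ and $b_r-a_{p+1}\le f_r$. Cutting the interval $[0,b_r]$ at the points $a_\ell$ gives

$$
B_r\le b_r\le k^{-3}+\sum_{\ell=0}^p\min\{h_{r,\ell},\,8\cdot2^\ell/k^2\}+f_r .
$$

Let $\mu_v=R$ for an epoch node and $\mu_v=8g_v$ for the other nodes. Let $S_v=\sum_{\alpha}\min\{y_\alpha,\mu_v\}$, summed over the coordinates owned by $v$. Since $A_n\le3/2$,

$$
U\le\frac32E+Nk^{-4}+\sum_v\Big(\frac32S_v-P_v\Big).
$$

We have $P_v\ge0$ and $P_v\ge\frac\beta{2g_v}S_v(S_v-\mu_v)$. So the summand for $v$ is nonpositive once $S_v\ge\mu_v+3g_v/\beta$, and it is always at most $\frac32(\mu_v+3g_v/\beta)$.

Within one epoch, the thresholds at each level $\ell$ sum to $1$. There are $p+1$ levels and one epoch node, and $1/\beta=\mathcal O(p)$. Hence $U\le\mathcal O(p^2E)$. ∎

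## Appendix F: Proof of Lemma 5

Let $n-1$ be the largest value of $\mathrm{end}(v)$ over heavy nodes, with $n=1$ if no node is heavy. Then $n\le N$ and $A_n\ge1$. No node that contains a group numbered $n$ or higher is heavy.

Let $r$ be the real block of group $n$. Then $z_{r'}\le1$ for all $r'\ge r$, and all final coordinates in the epoch of $r$ are at most $\theta/k$. Hence $G_r=1$ and $J_r=10\theta/k$. All handles of $r$ are at most $1/k$, and $b_r\le h_{r,0}+k^{-3}\le2k^{-2}$.

Move block $r$ to $y^\star$. Its handles and its final coordinate increase to $1$. The terms of (4) change as follows.

- $A_nB_r$ increases by at least $1-3k^{-2}$, by Lemma 3(3).
- The terms $A_{n(r')}B_{r'}$ with $r'>r$ do not decrease, because loads only increase.
- The terms $A_{n(r')}B_{r'}$ with $r'<r$ lose at most $K_r\le10\theta/k$ in total, by (14).
- Each of the $p+2$ penalties involving block $r$ increases by at most $\beta$, since its node was not heavy. The total is at most $1/8$.
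- $J_r\rho(z_r)$ increases by at most $(10\theta/k)\cdot4k=40\theta$. The other terms of this form are unchanged, since $\rho(z_{r'})=0$ for $r'>r$.
- At most $p+3$ of the terms $\Pi_{n'}$ change, each by at most $2k^{-4}$.

The net increase is at least $1-\frac18-\frac{40}{256}-o(1)$, which exceeds $1/2$ for large $k$. ∎

## Appendix G: Proof of Lemma 6

We fix the random seed of the algorithm. We describe a process that discloses parts of the instance, and show that it can answer the queries with high probability.

**The disclosure process.** Assign times as follows.

- A chain coordinate $c_{r,t}$ with $t\le T_1$ has time $(n(r)-1)k+t$.
- A handle owned by $v$ has time $\mathrm{end}(v)\,k+1$.
- The deep coordinates of epoch $j$, and the identities of its real blocks, have time $jk^3+1$.

With this assignment, every coordinate of $w_n$ has time $(n-1)k+1$.

The process keeps a clock $\sigma$, initially $1$, and a counter $\nu_r$ for each block, initially $0$. It discloses every position and identity with time at most $\sigma$, and the positions of the first $\nu_r$ deep chain coordinates of block $r$. When $\nu_r$ reaches $\theta k^2$, block $r$ is *tested*, and the process discloses whether it is real.

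The *current epoch* is the $j$ with $(j-1)k^3<\sigma\le jk^3$. The process stops if $\sigma>Ek^3$. On a query $x$, it makes the following update.

1. Let $r^*$ be the last block of the current epoch whose handle $h_{r^*,p}$ is disclosed and has $z_{r^*}>2$. If $r^*$ exists and is untested, increase $\nu_{r^*}$ by one.
2. If $r^*$ has just become tested and is real, increase $\sigma$ by $k^3$.
3. Increase $\sigma$ by $2$.

Step 2 ensures that, before each query, all tested blocks of the current epoch are decoys. Call $x$ *clean* if every coordinate that was undisclosed before the update has value below $k^{-12}$.

**Claim.** *If $x$ is clean, then the value and gradient of $U$ at $x$ are determined by $x$ and the data disclosed after the update.*

Let $\sigma$ be the clock before the update. We show that near $x$, within the nonnegative orthant, each term of (4) is a known function of disclosed coordinates. Since $U$ is $C^1$, this determines its gradient.

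An undisclosed handle $h_{r,p}$ has $z_r<1$, so $\omega(z_r)=\rho(z_r)=0$ near $x$. An undisclosed final coordinate has $\rho(kf_r/\theta)=0$ near $x$. Hence all gates $G_r$ and all terms $J_r\rho(z_r)$ are known.

If $(n-1)k+1>\sigma$, then $w_n$ is undisclosed and $\|w_n\|\le2k^{-11}<\tau/2$. By (13), $W_n$ vanishes near $x$. This covers all groups of later epochs.

For the other $n$, the functions $A_n$, $\Pi_n$ and the penalties in $W_n$ are known. It remains to consider $B_r$ with $n(r)=n$. Put $t=\sigma+1-(n-1)k\ge2$.

*Case $t\le T_1$.* The coordinate $c_{r,t}$ is undisclosed, and hence small. By Lemma 3(2), $B_r=b_r^0$ near $x$, and this function involves only coordinates of depth at most $t$. The chain coordinates among them have time at most $\sigma+1$. A handle of depth $2^\ell k\le t$ has time at most $(n-1+2^\ell)k+1\le\sigma+2$. All of these are disclosed after the update.

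*Case $t>T_1$.* All coordinates of block $r$ that are not deep are disclosed, so $b^0_r$ is known. If $r$ lies in an earlier epoch, $e_r$ is known as well. In the current epoch, (15) shows that only $r=r^*$ matters.

If $r^*$ was already tested, it is a decoy whose chain is fully disclosed, so $e_{r^*}$ is known. Otherwise its first undisclosed chain coordinate is small. By Lemma 3(2), $b_{r^*}$ then involves no deeper coordinate, and in particular does not depend on whether $r^*$ is real. Step 1 discloses the one missing coordinate. This proves the claim.

**The idealized run.** The claim gives a rule that computes the answer to a clean query from disclosed data. Extend this rule arbitrarily to other inputs, and run the algorithm with it. The idealized run agrees with the true run until the first query that is not clean, or until the process stops.

In the idealized run, each query, the output, and each decision about what to disclose depend only on data already disclosed. Given these data, an undisclosed coordinate is uniform over at least $d/2$ positions. At most $R^2k^{24}$ entries of a feasible block are $k^{-12}$ or larger. Since $Q+1\le m$, the probability that some query or the output is not clean is at most

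$$
(Q+1)\cdot3k^2m\cdot\frac{2R^2k^{24}}d\le\frac18 .
$$

Each query increases at most one counter, so at most $Q/(\theta k^2)$ blocks become tested. Each of the first $k/2$ tests in a group finds the real block with conditional probability at most $2/k$. At most $2Q/(\theta k^3)$ groups receive more than $k/2$ tests, and each has only one real block.

Thus the expected number of clock increases in step 2 is at most $4Q/(\theta k^3)$. The final clock satisfies

$$
\mathbb E[\sigma-1]\le2Q+\frac{4Q}\theta\le\frac{6Q}\theta\le\frac{Ek^3}8 .
$$

By Markov's inequality, $\sigma>Ek^3$ with probability at most $1/8$.

With probability at least $3/4$, therefore, the two runs agree, the output is clean, and $\sigma\le Ek^3$. The coordinates owned by nodes ending at $N$ have time $Ek^3+1$, so they are undisclosed and below $k^{-12}$. Since $|v|/g_v=\mathcal O(k^3)$, none of these nodes is heavy. ∎

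## Appendix H: Proof of Theorem 2

Take the randomly embedded function $U$, and define

$$
F(x)=-2\epsilon\,U(2Rx/D)\quad\text{on}\quad\prod_r\frac D{2R}\mathcal X_r,\qquad x^0=0 .
$$

Each block has diameter at most $D$. By Lemma 4, $F$ is convex in each block. The same lemma gives absolute constants $C_1,C_2\ge1$ such that $F$ is $(C_1p^{3/2}k^5\epsilon/D^2)$-smooth and $F(0)-\min F\le C_2\,\epsilon\,p^2E$.

Let $k=2^p$ be the largest power of two with $C_1p^{3/2}k^5\le\kappa$, and let $E=\lfloor\Delta/(C_2\epsilon p^2)\rfloor$. If $C$ is large enough, then $k$ exceeds the absolute constant required above and $E\ge1$. The assumptions of Section 2.2 then hold. Moreover,

$$
k^3=\Omega\Big(\frac{\kappa^{3/5}}{\log^{9/10}\kappa}\Big),\qquad E=\Omega\Big(\frac{\Delta}{\epsilon\log^2\kappa}\Big),
$$

and $m$ and $d$ are polynomial in $\kappa$ and $\Delta/\epsilon$.

For a small enough constant $c$, the query budget in the theorem is at most $\theta Ek^3/48$. By Lemmas 5 and 6, with probability at least $3/4$ some block can increase $U$ at the output by more than $1/2$. That block can decrease $F$ by more than $\epsilon$, so the output is not an $\epsilon$-Nash point. ∎
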